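# The Fair Mixture Is Harder to Learn than the Fair Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to build a fair training set is to sample the protected groups in proportions whose risk minimizer has the smallest worst-group error. We ask whether these proportions are as easy to learn as a minimax fair classifier, and show that they are not. Suppose there are $m$ groups, the classifiers have VC dimension $d$, and the group risks of the minimizer are $\kappa$-Lipschitz in the mixture. Then reaching excess risk $\epsilon$ takes
$$\tilde\Theta\big(\kappa^2d/\epsilon^4+m/\epsilon^2\big)$$
adaptively chosen samples, although $\tilde O((d+m)/\epsilon^2)$ suffice for a randomized fair classifier. Under a Tsybakov noise condition with exponent $\beta\le 1/2$, the power $4$ becomes $4-2\beta$. Any larger exponent forces all mixtures to have the same risks. The same argument shows that the hypotheses of the earlier $n^{-1/2}$ guarantee for this problem cannot hold together. Our upper bound is attained by an optimistic strategy whose own sampling frequencies form the fair mixture.

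## 1 Introduction

The people who collect a dataset often do not control how it is used. If later users will simply minimize average error, the collector's main influence on fairness is the share of data given to each group. Shekhar, Fields, Ghavamzadeh and Javidi (2021) formalized this task. A learner spends $n$ queries on $m$ groups, and is scored by the worst-group risk of the classifier that is optimal for the resulting *proportions*. They gave upper and lower bounds of order roughly $n^{-1/2}$, which is also the rate for learning a fair classifier directly.

The two tasks ask for different information, however. With two groups, the achievable pairs of risks have a lower frontier. The fair classifier is typically the point where this frontier meets the diagonal, while the fair mixture is the *normal direction* there. A dent of width $\epsilon$ and depth $\epsilon^2$ barely moves the point, but turns the normal by about $\epsilon$. This suggests the question: *how many samples does it take to find the fair mixture, and is that more than it takes to find a fair classifier?*

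The *main contributions* are as follows. **1)** In Section 2.1 we show that no instance satisfies the hypotheses of the earlier upper bound, and we replace them by a Lipschitz condition. **2)** In Section 3 we give a sampling strategy with excess risk $\tilde O\big((\kappa^2d/n)^{1/4}+\sqrt{m/n}\big)$. It needs no monotonicity, no equality of group risks, and no lower bound on the optimal weights. **3)** In Section 3.1 we prove a lower bound that matches in all four parameters, up to logarithmic factors. Both bounds extend to every nondegenerate Tsybakov exponent, and the fastest rate in that range is $n^{-1/3}$.

**Related Work.** The closest work is that of Shekhar et al. (2021), from which we take the problem and the use of paired training and validation samples. Abernethy et al. (2022) analyze worst-group sampling for convex losses, and observe that Assumption 2 of Shekhar et al. often fails in practice. Our inconsistency result concerns two other assumptions. Martinez et al. (2020) and Thudi and Maddison (2025) show when a minimax classifier is optimal for some mixture, and give methods for computing the mixture. We know of no earlier determination of its sample complexity for VC classes.

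Learning the classifier itself is the subject of multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). Zhang et al. (2024) obtain a randomized classifier from $\tilde O((d+m)/\epsilon^2)$ samples; see also Peng (2024). Their result improved a bound of the form $d/\epsilon^4+m/\epsilon^2$ due to Awasthi et al. (2023). For the mixture, we show that this form cannot be improved. Hanashiro et al. (2026) find a related $m/\epsilon^2$ testing cost under bounded label noise, and also search over a risk threshold. Berthet and Perchet (2017) optimize a smooth function of sampling proportions. They bound the error in function value, given gradient estimates that improve coordinate by coordinate. Here the gradient is seen only through a trained classifier, and the objective is its largest coordinate.

Several ideas in the proofs are borrowed. Approximate minimizers act as inexact gradient oracles in the sense of Devolder et al. (2014). Retiring a group once some classifier serves it follows Blum et al. (2017). Our reuse of validation data resembles the Ladder of Blum and Hardt (2015). Lemma 3 combines the usual fast-rate argument (Massart and Nédélec, 2006) with a coupling in the spirit of Haghtalab et al. (2021). The final rounding step is Maurey's sampling argument.

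## 2 Problem Formulation

Let $\mathcal Z=\{1,\dots,m\}$ with $m\ge2$, and let $P_z$ be the distribution of $(X,Y)\in\mathcal X\times\{\pm1\}$ in group $z$. Let $\mathcal F$ be a class of VC dimension at most $d$, where $d\ge1$, with the usual measurability conventions. Write $L(z,f)=P_z(f(X)\ne Y)$, and let $L(f)\in[0,1]^m$ be the vector of these risks.

For $\pi$ in the simplex $\Delta_m$, let $P_\pi=\sum_z\pi(z)P_z$. A classifier is *$\pi$-optimal* if it minimizes $\langle\pi,L(f)\rangle$ over $\mathcal F$. We assume that one exists, call it $f_\pi$, and put
$$g(\pi)=L(f_\pi),\qquad V(\pi)=\langle\pi,g(\pi)\rangle,\qquad \mathcal E_\pi(f)=\langle \pi,L(f)\rangle-V(\pi).$$

**Problem 1** (Shekhar et al., 2021). A possibly randomized strategy $\mathcal A$ makes $n$ queries. Each query names a group $z$, chosen using earlier answers, and returns a fresh sample from $P_z$. Let $\pi_n(z)$ be the fraction of queries made to $z$. The excess risk is
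$$\mathcal R_n(\mathcal A)=\max_z g_z(\pi_n)-M^*,\qquad M^*=\inf_{\pi\in\Delta_m}\max_z g_z(\pi).$$

Every query, including those used for exploration or validation, counts toward $\pi_n$.

### 2.1 Properties of the Fair Mixture

Shekhar et al. assume that $g$ is continuous. We use a quantitative version.

**Assumption 1.** For some $\kappa\ge1$ and all $\pi,\nu\in\Delta_m$, we have $\|g(\pi)-g(\nu)\|_\infty\le\kappa\|\pi-\nu\|_1$.

Our second assumption is the noise condition of Tsybakov (2004). It imposes nothing when $\beta=0$, with the convention $0^0=1$.

**Assumption 2.** There are $B\ge1$ and $\beta\in[0,1]$ such that, for every $\pi$ and $f\in\mathcal F$, some $\pi$-optimal $f'$ satisfies
$$P_\pi\big(f(X)\ne f'(X)\big)\le B\,(\kappa\,\mathcal E_\pi(f))^\beta .$$

The following properties are proved in Appendix A.

**Property 1.** The best mixture does as well as the best classifier.

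**Proposition 1.** *Under Assumption 1, $M^*=\max_\pi V(\pi)$, and every maximizer of $V$ attains the infimum defining $M^*$. No classifier in $\mathcal F$, and no random choice among them, has worst-group risk below $M^*$. If $\pi$ has full support, all $\pi$-optimal classifiers have the same risk vector.*

**Property 2.** A tradeoff between groups limits how sharply a mixture can determine its minimizer.

**Proposition 2.** *The following hold for any loss for which $g$ is bounded.*

*(a) Let $\beta\in(1/2,1]$ and $C,\epsilon_0>0$. Suppose that*
$$\pi(z)\,|L(z,f)-g_z(\pi)|\le C\,\mathcal E_\pi(f)^\beta \tag{1}$$
*for every $z$, whenever $\pi$ has full support and $\mathcal E_\pi(f)\le\epsilon_0$. Then $g$ is constant on the interior of $\Delta_m$.*

*(b) If $m\ge3$ and $g$ is continuous, it is impossible that $\pi(z)>\nu(z)$ always implies $g_z(\pi)<g_z(\nu)$.*

Assumption 3 of Shekhar et al. is (1) with $\beta=1$. Their Assumption 1 is the continuity and strict monotonicity in (b). By (a), these two assumptions contradict each other for every $m\ge2$, so their Theorem 1 applies to no instance. By (b), monotonicity must be dropped in any case once $m\ge3$. Part (b) is a form of the classical fact that a local proper scoring rule is logarithmic (Bernardo, 1979).

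Our two assumptions imply (1), by the last statement of Proposition 1. So if $\beta>1/2$, then $g$ is constant and every strategy has zero excess risk. **From now on, $\beta\in[0,1/2]$.**

**Property 3.** Quadratic growth implies both assumptions. Suppose that $P_z(f\ne f_\pi)\le K\sqrt{\mathcal E_\pi(f)}$ for all $z,\pi,f$, with $K\ge1$. This is the regime of cube-root asymptotics (Kim and Pollard, 1990). Then the assumptions hold with $\kappa=K^2$, $B=1$ and $\beta=1/2$.

### 2.2 Synthetic Models

The following family realizes the dent described in the introduction.

Let $k=\lfloor(d-1)/2\rfloor$ and $\mathcal X=[-2,1]\times\{0,1\}^k$. Write $\chi_s(w)=(-1)^{\langle s,w\rangle}$. Let $\sigma_t(u)$ be $+1$ for $u\le t$ and $-1$ otherwise. The class $\mathcal F_d$ consists of
$$f_{t,s}(u,w)=\sigma_t(u)\chi_s(w),\qquad t\in[-1,1],\quad s\in\{0,1\}^k .$$
On $2k+2$ points it produces at most $2^k(2k+3)<2^{2k+2}$ labelings, so its VC dimension is at most $d$. The class $\mathcal F_1$ consists of thresholds on the line.

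Let $q$ be the continuous odd function on $[-1,1]$ that equals $u/\kappa$ on $[0,1/2]$ and is affine on $[1/2,1]$, with $q(1)=1$. Its slope is at least $1/\kappa$. For $r\in(0,1/2]$, put
$$\tau=r^{2\beta}/4,\qquad \rho=2r^{2-2\beta}/\kappa\le1 .$$
Let $\phi(-2)=1$, and let $\phi(u)=\max\{0,1-|u|/r\}$ on $[-1,1]$.

**Definition 1.** In the *base instance* $Q_\circ$, each $P_z$ is a mixture of three parts.

- *Tradeoff part*, of weight $1/2$. Here $w=0$. In group 1, $Y=-1$ and $u$ has density $(1+q)/2$ on $[-1,1]$. In every other group, $Y=+1$ and $u$ has density $(1-q)/2$.
- *Hidden part*, of weight $\tau$. Here $w$ is uniform. Independently, $u=-2$ with probability $1/2$, and otherwise $u$ is uniform on $[-r,r]$. The label is a fair coin.
- *Constant part*, of weight $1/2-\tau$. Here $(u,w)=(-2,0)$ and the label is a fair coin.

The *dented instance* $Q_s$, for $s\in\{0,1\}^k$, changes the hidden part of every group so that $\mathbb E[Y\mid u,w]=\rho\,\phi(u)\chi_s(w)$.

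The *shifted instance* $Q^j$, for $j\ge2$, changes only the constant part of group $j$. It moves probability $\eta\le1/16$ from label $+1$ to label $-1$.

In both $Q_\circ$ and $Q_s$, the fair threshold is $t=0$. The mixtures that produce this threshold are different.

## 3 An Optimistic Sampling Strategy

The strategy $\mathcal A_{\rm mix}$ uses the parameters
$$a=\Big(\frac{B\kappa^2d\ln n}{n}\Big)^{\frac1{4-2\beta}},\qquad \varepsilon=a\ln n+\sqrt{\frac{m\ln n}{n}},\qquad b=\Big\lceil\frac{na}{\kappa}\Big\rceil,\qquad T=\Big\lfloor\frac n8\Big\rfloor .$$
If $\varepsilon>10^{-4}$, our guarantee is trivial and the strategy samples arbitrarily.

Otherwise it draws samples in pairs until its last phase. The first member of each pair joins a common training set $\mathcal D$. The second goes into a validation set $\mathcal D_z$ for its group. Let $N_z$ count the pairs drawn from $z$, and write $|N|=\sum_zN_z$. The basic operation tries to certify that every group has risk at most $\theta$ under the current mixture.

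**Algorithm 1: $\mathrm{Round}(\theta)$**

1. Set $t_0=|N|$ and $S=\mathcal Z$.
2. *Sweep.* Compute any empirical risk minimizer (ERM) $\hat f$ on $\mathcal D$. Keeping $\hat f$ fixed, test each $z\in S$ in turn, using the index $U$ defined in (2).
   - If $U(z,\hat f)\le\theta$, the group *passes*. Delete it from $S$. If $S$ is now empty, return **success**.
   - Otherwise the group *fails*. Draw $\min\{N_z,b\}$ pairs from it and update $N_z$. Add the first members to $\mathcal D$, and *replace* $\mathcal D_z$ by the second members. If now $|N|\ge t_0+b$, return **failure**.
3. Go back to step 2.

***Phase 1.*** Draw $\lceil b/m\rceil$ pairs from each group to initialize $\mathcal D$ and the sets $\mathcal D_z$. Set $\theta=1$.

***Phase 2.*** While $|N|<T$, run $\mathrm{Round}(\theta)$, and lower $\theta$ by $a$ after each success.

***Phase 3.*** Raise $\theta$ by $2500\varepsilon$. Run $\mathrm{Round}(\theta)$ repeatedly until a round succeeds or ends with $|N|\ge3T$.

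***Phase 4.*** Freeze $\pi=N/|N|$. Make the remaining $n-2|N|$ queries to groups drawn independently from $\pi$.

***The confidence bound.*** Let $\hat L(z,f)$ be the error rate of $f$ on $\mathcal D_z$. We set
$$U(z,\hat f)=\hat L(z,\hat f)+\sqrt{\frac{3\ln n}{|\mathcal D_z|}}+25a+\frac{4\kappa b}{t_0}. \tag{2}$$

The index does not divide by the weight of group $z$. The reason is an asymmetry, proved in Lemma 1. An ERM may be much *worse* than $f_\pi$ on a rare group, but it cannot be much *better* on any group. Thus a pass is trustworthy, even when different groups pass with different classifiers.

A failure can be a false alarm. But a sweep at most doubles each count, so the cost of all its false alarms is controlled by the ERM's excess risk on the current mixture. Doubling also limits each round to $\log_2n$ sweeps.

### 3.1 Theoretical Analysis

**Upper Bound.** The following theorem is proved in Appendix B.

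**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta\in[0,1/2]$, and let $n\ge3$. Then*
$$\mathbb E\,\mathcal R_n(\mathcal A_{\rm mix})\le10^4\left[\Big(\frac{B\kappa^2d\ln n}{n}\Big)^{\frac1{4-2\beta}}\ln n+\sqrt{\frac{m\ln n}{n}}\right].$$

**Remark 1.** One could instead try to maximize $V$ accurately. By Lemma 1(iii), a mixture with $V(\pi)\ge M^*-\gamma$ has excess risk $O(\sqrt{\kappa\gamma})$. But accuracy $\gamma$ in value costs order $m/\gamma^2$ samples already for linear $V$ (Berthet and Perchet, 2017). That route would pay $\kappa^2m/\epsilon^4$ where Theorem 1 pays $m/\epsilon^2$.

**Lower Bound.** The next theorem, proved in Appendix C, holds even if the learner may report any mixture in place of its sampling frequencies.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n,d\ge1$, $m\ge2$, $\kappa\ge1$ and $\beta\in[0,1/2]$. For every strategy $\mathcal A$, some instance with class $\mathcal F_d$ satisfies Assumptions 1 and 2 with $B=4$ and has*
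$$\mathbb E\,\mathcal R_n(\mathcal A)\ge c\,\min\left\{1,\ \Big(\frac{\kappa^2d}{n}\Big)^{\frac1{4-2\beta}}+\sqrt{\frac mn}\right\}.$$

For fixed $B\ge4$ and $\epsilon$ below an absolute constant, the sample complexity of Problem 1 is therefore
$$\tilde\Theta\Big(\frac{\kappa^2d}{\epsilon^{4-2\beta}}+\frac m{\epsilon^2}\Big).$$

**Remark 2.** The separation already occurs for two groups and thresholds on the line. In that case the instances that force the rate $n^{-1/(4-2\beta)}$ all have the same fair classifier, so giving that classifier to the learner would not help. For $m=2$, the hard instances also satisfy Assumptions 1, 2 and 4 of Shekhar et al.

## 4 Conclusion

We determined the minimax excess risk of adaptive mixture selection up to logarithmic factors. Its dependence on the budget ranges from $n^{-1/4}$ to $n^{-1/3}$, according to the noise exponent. The number of groups costs no more than checking each group's risk to accuracy $\epsilon$.

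Our strategy needs to know $n,d,\kappa,B$ and $\beta$, and we have not optimized its constants or logarithms. The lower bound is a worst-case statement, so parametric models for the $P_z$ may allow faster rates. Adapting to unknown $\kappa$ and $\beta$ remains open.

## A Proofs for Section 2.1

For a nonzero vector $N\ge0$, define $g(N)=g(N/|N|)$ and $V(N)=\min_f\langle N,L(f)\rangle$. Set $V(0)=0$, and let $e_z$ denote the $z$th unit vector.

**Lemma 1.** *Let Assumption 1 hold, and let $N\ge0$ be nonzero.*

*(i) If $N+\Delta\ge0$ is nonzero, then $\|g(N+\Delta)-g(N)\|_\infty\le2\kappa\|\Delta\|_1/|N|$.*

*(ii) If $N+\Delta\ge0$, then $V(N+\Delta)\ge V(N)+\langle\Delta,g(N)\rangle-2\kappa\|\Delta\|_1^2/|N|$.*

*Suppose also that $\langle N,L(f)\rangle\le V(N)+\Gamma$.*

*(iii) For all $z$ and $h>0$, we have $g_z(N)\le L(z,f)+\Gamma/h+2\kappa h/|N|$.*

*(iv) If $0\le\Delta\le N$, then $V(N+\Delta)\ge V(N)+\langle\Delta,L(f)\rangle-\Gamma-4\kappa|\Delta|^2/|N|$.*

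*Proof.* The normalizations of $N$ and $N+\Delta$ are within $2\|\Delta\|_1/|N|$ in $\ell_1$, which gives (i).

Part (ii) is immediate if $N+\Delta=0$. Otherwise, write
$$V(N+\Delta)=\langle N,g(N+\Delta)\rangle+\langle\Delta,g(N+\Delta)\rangle .$$
The first term is at least $V(N)$. Apply (i) to the second.

Next, $V(N+\Delta)\le V(N)+\Gamma+\langle\Delta,L(f)\rangle$. Together with (ii), this gives
$$\langle\Delta,g(N)-L(f)\rangle\le\Gamma+2\kappa\|\Delta\|_1^2/|N|\qquad\text{whenever }N+\Delta\ge0. \tag{3}$$
Taking $\Delta=he_z$ proves (iii). For (iv), apply (3) to $-\Delta$ and combine it with (ii). ∎

*Proof of Proposition 1.* Let $\pi^*$ maximize the continuous function $V$ on $\Delta_m$. Homogeneity and Lemma 1(ii) give
$$(1+h)V(\pi^*)\ge V(\pi^*+he_z)\ge V(\pi^*)+hg_z(\pi^*)-2\kappa h^2 .$$
Dividing by $h$ and letting $h\downarrow0$ shows that $g_z(\pi^*)\le V(\pi^*)$ for every $z$. Conversely, every classifier, randomized or not, has worst-group risk at least its $\pi^*$-average risk. That average is at least $V(\pi^*)$. This proves the first two statements.

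If $f$ is $\pi$-optimal, Lemma 1(iii) with $\Gamma=0$ and $h\downarrow0$ gives $g(\pi)\le L(f)$ coordinatewise. The two vectors have the same $\pi$-average, so they agree when $\pi$ has full support. ∎

For the remaining proofs, put $D=\|g(\pi)-g(\nu)\|_\infty$. Since $f_\nu$ is $\nu$-optimal,
$$\mathcal E_\pi(f_\nu)\le\langle\pi-\nu,\,g(\nu)-g(\pi)\rangle\le D\|\pi-\nu\|_1. \tag{4}$$
Under the hypothesis of Property 3, this yields $D\le K\sqrt{D\|\pi-\nu\|_1}$. Hence Assumption 1 holds with $\kappa=K^2$, and Assumption 2 follows by averaging over $z$.

*Proof of Proposition 2.* (a) We may assume $\epsilon_0\le1$ and then, by lowering $\beta$ if necessary, $\beta<1$. Fix a segment in the interior of $\Delta_m$, on which all coordinates are at least some $c'>0$. For sufficiently close $\pi,\nu$ on it, (4) and boundedness give $\mathcal E_\pi(f_\nu)\le\epsilon_0$. So (1) gives $c'D\le C(D\|\pi-\nu\|_1)^\beta$, that is,
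$$D\le(C/c')^{1/(1-\beta)}\,\|\pi-\nu\|_1^{\beta/(1-\beta)} .$$
The last exponent exceeds one. Subdividing the segment ever more finely shows that $g$ is constant on it.

(b) Suppose the implication holds. If $\pi(z)=\nu(z)<1$, move $\pi$ slightly toward $e_z$ and use continuity to get $g_z(\pi)\le g_z(\nu)$. By symmetry, equality holds. Thus $g_z(\pi)=\gamma_z(\pi(z))$ for a strictly decreasing function $\gamma_z$ on $[0,1]$.

Let $c'=\gamma_1(1/4)-\gamma_1(1/2)>0$, and let $h=1/(4K)$ for a positive integer $K$. Some $x\in[1/4,1/2-h]$ has $\gamma_1(x)-\gamma_1(x+h)\ge c'/K$. For $1\le j\le K$, take
$$\pi=(x,\ jh,\ 1-x-jh,\ 0,\dots,0),\qquad\nu=\pi+h(e_1-e_2).$$
The inequality $\langle\pi,g(\nu)-g(\pi)\rangle\ge0$ gives
$$\gamma_2((j-1)h)-\gamma_2(jh)\ge\frac{x}{jh}\cdot\frac{c'}K\ge\frac{c'}j .$$
Summing over $j$ and letting $K\to\infty$ contradicts the finiteness of $\gamma_2(0)-\gamma_2(1/4)$. ∎

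## B Proof of Theorem 1

Since $\mathcal R_n\le1$, we may assume $\varepsilon\le10^{-4}$. Then $a\le10^{-4}$ and $m\le10^{-8}n$. Since $\beta\le1/2$, we also have $a^3\ge a^{4-2\beta}\ge\kappa^2d\ln n/n$. It follows that
$$d\le n,\qquad \frac{\kappa}{\sqrt n}\le a,\qquad \frac{\ln n}{a^2}\le b\le\frac{2na}{\kappa},\qquad 2b+m\le T,\qquad T\ge\frac n9. \tag{5}$$
Throughout this appendix, $\Gamma=25na^2/\kappa$. In particular, $\Gamma/b\le25a$.

### B.1 Counting rounds

**Lemma 2.** *On every run, Phases 1–3 draw at most $n/2$ pairs. There are at most $4\kappa/a\le n$ rounds, and each has at most $\log_2n$ sweeps.*

*Proof.* A round draws fewer than $2b$ pairs. So Phase 2 ends with $|N|<T+2b$, and Phase 3 ends with $|N|<3T+2b\le n/2$.

A failed round draws at least $b$ pairs, so there are at most $n/(2b)\le\kappa/(2a)$ such rounds. Success requires $\theta>0$, so there are at most $1/a+2$ successful rounds. The total is at most $4\kappa/a\le4\sqrt n\le n$.

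If a $j$th sweep begins, some group has failed in all $j-1$ earlier sweeps of that round. Fewer than $b$ pairs have been drawn in the round, so each of these failures doubled that group's count. Hence $2^{j-1}-1<b$, and $j\le\log_2(2b)\le\log_2n$. ∎

### B.2 Concentration

**Lemma 3.** *With probability at least $1-3/n$, every ERM $\hat f$ computed by the strategy satisfies $\langle N,L(\hat f)\rangle\le V(N)+\Gamma$, where $N$ is the count vector of its training set.*

*Proof.* Regard the validation data as independent auxiliary randomness. The training points then form a sequence of length at most $n$, in which the group of each point is determined by the past.

*Reduction to a finite class.* Draw an i.i.d. pool of $M=n^5$ points from each group. Consider the process that obtains each training point by sampling uniformly, with replacement, from the appropriate pool. Until a pool index is repeated, this gives fresh samples. It can therefore be coupled to agree with the true process except with probability $n^2/M\le1/n$. We analyze the pool process.

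For a class of events with growth function $\mathsf s$, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\xi$ by $4\,\mathsf s(2M)e^{-M\xi^2/8}$. By Sauer's lemma, both the error events and the pairwise disagreement events of $\mathcal F$ have $\mathsf s(2M)\le(2M+1)^{2d}$. So, except with probability
$$8m(2M+1)^{2d}e^{-n^3/8}\le1/n,$$
all their pool frequencies are within $1/n$ of their probabilities, in every group. Condition on such pools. The class $\mathcal F$ has at most $(mM+1)^d\le n^{7d}$ restrictions to them.

*A martingale bound.* For a pair $f,f'$ of restrictions, let $X_i\in[-1,1]$ be the loss of $f$ minus the loss of $f'$ on training point $i$. Let $\mathbb E_i$ denote expectation given the history before that point, and put $\lambda=a^{2-2\beta}/(B\kappa)\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process
$$\exp\Big(\lambda\sum_{i\le j}(\mathbb E_iX_i-X_i)-\lambda^2\sum_{i\le j}\mathbb E_iX_i^2\Big)$$
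is a supermartingale. Apply Ville's inequality and a union bound over at most $n^{14d}$ pairs. Except with probability $1/n$, all pairs and all $j$ satisfy
$$\sum_{i\le j}(\mathbb E_iX_i-X_i)\le\lambda\sum_{i\le j}\mathbb E_iX_i^2+\frac{15d\ln n}{\lambda}. \tag{6}$$

*Application to the ERM.* Take $j=|N|$ and $f=\hat f$. Let $f'$ be given by Assumption 2 for the mixture $N/j$, and write $G=\langle N,L(\hat f)\rangle-V(N)$. Then
$$\sum_{i\le j}X_i\le0,\qquad\sum_{i\le j}\mathbb E_iX_i\ge G-2,\qquad\sum_{i\le j}\mathbb E_iX_i^2\le jB\Big(\frac{\kappa G}{j}\Big)^\beta+1\le nB\Big(\frac{\kappa G}{n}\Big)^\beta+1 .$$
Put $x=\kappa G/(na^2)$. The definition of $a$ gives $d\ln n/\lambda=na^2/\kappa\ge1$, so (6) implies $x\le x^\beta+18$. As $\beta\le1/2$, this forces $x\le25$. ∎

**Lemma 4.** *With probability at least $1-1/n$, every test satisfies*
$$|\hat L(z,\hat f)-L(z,\hat f)|\le\sqrt{3\ln n/|\mathcal D_z|}.$$

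*Proof.* Generate the training data in advance. For each $(z,j)$, also generate an independent i.i.d. stream, whose initial segment will be the $j$th validation set of group $z$.

Fix $(z,j)$. Consider a modified run in which every test on this set is declared a pass without reading it. In that run, the size of the set and the classifiers tested on it are independent of its stream. By Hoeffding's inequality, each of the first $n$ such classifiers violates the bound with probability at most $2n^{-6}$.

The true run agrees with the modified run up to the first failed test on this set, including the choice of classifier for that test. The set is then discarded. It is tested at most once per round, hence at most $n$ times by Lemma 2. So every classifier actually tested on it is among those just considered. A union bound over at most $mn$ sets gives failure probability at most $2mn^{-4}\le1/n$. ∎

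Let $\Omega$ be the event that the conclusions of Lemmas 3 and 4 both hold. Then $\mathbb P(\Omega)\ge1-4/n$.

### B.3 Successful rounds and failed tests

**Lemma 5.** *On $\Omega$, if $\mathrm{Round}(\theta)$ succeeds with final counts $N$, then $\max_zg_z(N)\le\theta$. In particular, $\theta\ge M^*$.*

*Proof.* Suppose $z$ passed with a classifier $\hat f$ trained at counts $N'$. Then $|N'|\ge t_0$ and $\|N-N'\|_1<b$, so
$$g_z(N)\overset{(a)}\le g_z(N')+\frac{2\kappa b}{t_0}\overset{(b)}\le L(z,\hat f)+25a+\frac{4\kappa b}{t_0}\overset{(c)}\le U(z,\hat f)\le\theta .$$
Step **(a)** is Lemma 1(i). Step **(b)** is Lemma 1(iii) with $h=b$, together with Lemma 3. Step **(c)** is Lemma 4. ∎

Let $\theta_i$ be the threshold in force when the $i$th pair was drawn, with $\theta_i=1$ for the pairs of Phase 1.

**Lemma 6.** *On $\Omega$, at the end of every round,*
$$|N|\,M^*\ \ge\ V(N)\ \ge\ \sum_{i=1}^{|N|}\theta_i-250\,n\varepsilon .$$

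*Proof.* The first inequality follows from Proposition 1.

Consider a sweep, possibly cut short, that begins at counts $N'$ and adds $\Delta$. Each group is tested at most once, so $0\le\Delta\le N'$. Also $|\Delta|\le2b$ and $|N'|\ge t_0$. Let $w_z=\sqrt{3\ln n/|\mathcal D_z|}$ be the width used in the test of $z$. If $\Delta_z>0$, that test failed, so Lemma 4 gives
$$L(z,\hat f)\ge\theta-2w_z-25a-4\kappa b/t_0 .$$
By Lemma 1(iv),
$$V(N'+\Delta)-V(N')\ge\theta|\Delta|-\Big(25a+\frac{12\kappa b}{t_0}\Big)|\Delta|-\Gamma-2\sum_z\Delta_zw_z. \tag{7}$$
We sum (7) over all sweeps and bound the error terms.

**(a)** The terms $25a|\Delta|$ sum to at most $25na$.

**(b)** Phase 1 ensures $t_0\ge b$. If pair $i$ is drawn in a round that starts at $t_0$, then $2\le i\le t_0+2b\le3t_0$. So the terms $12\kappa b|\Delta|/t_0$ sum to at most $36\kappa b\ln n\le72na\ln n$.

**(c)** By Lemma 2, the terms $\Gamma$ sum to at most $100na\log_2n\le145na\ln n$.

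**(d)** Each draw from a group is at most twice the size of its previous draw. Hence $\Delta_z\le2|\mathcal D_z|$, and $2\Delta_zw_z\le5\sqrt{\Delta_z\ln n}$. Draws smaller than $b$ double the group's count, so their square roots sum to at most $3\sqrt{N_z}$. The square roots of the draws of size $b$ sum to at most $N_z/\sqrt b$. By Cauchy–Schwarz and (5), these terms contribute at most
$$15\sqrt{mn\ln n}+5n\sqrt{\ln n/b}\le15\sqrt{mn\ln n}+5na .$$

**(e)** Phase 1 draws at most $b+m\le2na+\sqrt{mn}$ pairs, and it ends with $V\ge0$.

The total error is at most $249na\ln n+16\sqrt{mn\ln n}\le250n\varepsilon$. ∎

### B.4 Completing the proof

Work on $\Omega$, and let $\bar\theta$ be the threshold at the end of Phase 2. Lemma 5 gives $\bar\theta\ge M^*-a$. All thresholds used so far are at least $\bar\theta$, and $|N|\ge T\ge n/9$. Lemma 6 therefore gives $\bar\theta\le M^*+2250\varepsilon$.

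Suppose Phase 3 ends without a success. It has then drawn at least $3T-(T+2b)\ge T$ pairs, all at threshold $\bar\theta+2500\varepsilon$. Lemma 6 gives
$$|N|M^*\ge|N|(M^*-a)+2500\varepsilon T-250n\varepsilon .$$
This implies $2500/9\le251$, which is false. So Phase 3 ends with a success. By Lemma 5, the frozen mixture satisfies
$$\max_zg_z(\pi)\le M^*+4750\varepsilon. \tag{8}$$

Now condition on Phases 1–3. Let $Z_1,\dots,Z_J$ be the groups queried in Phase 4, where $J=n-2|N|$, and define
$$W_j=n\pi+\sum_{i\le j}(e_{Z_i}-\pi).$$
These vectors are nonnegative, their coordinates sum to $n$, and $W_J=n\pi_n$. The increments have conditional mean zero and $\ell_1$ norm at most $2$. Applying Lemma 1(ii) to each increment gives $\mathbb E\,V(W_J)\ge nV(\pi)-8\kappa$.

Consequently, the nonnegative variable $G=\langle W_J,L(f_\pi)\rangle-V(W_J)$ has mean at most $8\kappa$. Apply Lemma 1(iii) at $W_J$, with $f=f_\pi$, with $G$ in place of $\Gamma$, and with $h=2\sqrt n$. This gives
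$$\max_zg_z(\pi_n)\le\max_zg_z(\pi)+\frac{G}{2\sqrt n}+\frac{4\kappa}{\sqrt n}.$$
The last two terms have expectation at most $8\kappa/\sqrt n\le8a$. Combining this with (8), and using $\mathcal R_n\le1$ outside $\Omega$, we obtain
$$\mathbb E\,\mathcal R_n\le4750\varepsilon+8a+4/n\le10^4\varepsilon .\qquad∎$$

## C Proof of Theorem 2

### C.1 The instances satisfy the assumptions

In $Q_\circ$, the risk of $f_{t,s'}$ does not depend on $s'$. It equals $\ell_1(t)$ in group 1 and $\ell_2(t)$ in the other groups, where
$$\ell_1(t)=\frac14+\frac14\int_{-1}^t(1+q),\qquad\ell_2(t)=\frac14+\frac14\int_t^1(1-q),\qquad\ell_1(t)-\ell_2(t)=\frac t2 .$$
In $Q^j$, the risk of every classifier in group $j$ rises by $\eta$.

In $Q_s$, orthogonality of the parities leaves the risks of $f_{t,s'}$ unchanged for $s'\ne s$. The risk of $f_{t,s}$ falls in every group by
$$\frac{\tau\rho}2H(t)=\frac{r^2}{4\kappa}H(t),\qquad H(t)=\frac12+\frac1{4r}\int_{-r}^r\phi(u)\sigma_t(u)\,du .$$
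Here $H\ge1/4$ and $H'(t)=\phi(t)/(2r)$. Thus a wrong parity costs at least $r^2/(16\kappa)$ at every threshold.

On $[-1,1]$, put $\tilde q=q-r\phi/(2\kappa)$ for the dented instances, and $\tilde q=q$ for the others. In all cases $\tilde q$ increases from $-1$ to $1$, with slope at least $1/(2\kappa)$. With an optimal parity, the derivative of the risk in $t$ is $(\tilde q+1)/4$ in group 1 and $(\tilde q-1)/4$ in the other groups.

Write $p=1-2\pi(1)$. The mixture risk has derivative $(\tilde q-p)/4$, so its unique optimal threshold is
$$t(p)=\tilde q^{-1}(p).$$

**Lemma 7.** *All instances in Definition 1 satisfy Assumptions 1 and 2 with $B=4$.*

*Proof.* The map $\pi\mapsto p$ is $1$-Lipschitz in $\ell_1$. The map $p\mapsto t(p)$ is $2\kappa$-Lipschitz, and each risk is $\frac12$-Lipschitz in $t$. This proves Assumption 1.

Assumption 2 is trivial for $\beta=0$, so let $\beta>0$. Take $f=f_{t,s'}$, and put $x=|t-t(p)|\le2$ and $e=(\kappa\mathcal E_\pi(f))^\beta$. The slope bound on $\tilde q$ gives $\mathcal E_\pi(f)\ge x^2/(16\kappa)$, so $e\ge(x/4)^{2\beta}$. Moving the threshold to $t(p)$ changes the prediction with probability at most
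$$\frac x2+\frac\tau2\min\Big\{1,\frac x{2r}\Big\}\le2\Big(\frac x4\Big)^{2\beta}+\frac18\Big(\frac x2\Big)^{2\beta}\le\frac94\,e ,$$
where we used $2\beta\le1$.

This produces a $\pi$-optimal classifier unless the instance is $Q_s$ with $s\ne s'$. In that case $e\ge(r/4)^{2\beta}\ge\tau$, and correcting the parity changes the prediction with probability at most $\tau$. The total is at most $4e$. ∎

For $m=2$, these formulas show that each $g_z$ is strictly decreasing in $\pi(z)$. They also show that each group has the smaller risk at its own optimum. With finite VC dimension, these are the conditions mentioned in Remark 2.

In $Q_\circ$ and $Q_s$, all group risks agree at $t=0$, and some mixture produces this threshold. For $t\ge0$, the risk of group 1 has slope at least $1/8$. For $t\le0$, the risks of the other groups have slope at most $-1/4$. Hence, in these instances,
$$\max_zg_z(\pi)-M^*\ge|t(p)|/8. \tag{9}$$

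Let $\hat p$ be the value of $p$ for the learner's output. We may tell the learner which of the three parts each sample came from, since this can only help it. We use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2): for probability measures $\mathbb P,\mathbb Q$ and any event $A$,
$$\mathbb P(A)+\mathbb Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}. \tag{10}$$

### C.2 The term depending on $d$

Choose $r=\frac12\min\{1,(\kappa^2d/n)^{1/(4-2\beta)}\}$, and let $A=\{\hat p\le-r/(4\kappa)\}$.

In $Q_\circ$, we have $q(-r/4)=-r/(4\kappa)$, so $A$ implies $t(\hat p)\le-r/4$. In $Q_s$, we have $\tilde q(r/6)=-r/(4\kappa)$, so $A^c$ implies $t(\hat p)>r/6$. By (9), the excess risk is at least $r/48$ in both cases.

The part weights and the hidden part are the same in all groups, and the other parts do not depend on the dent. Any adaptive strategy can therefore be simulated from $n$ i.i.d. records. Each record states the part and, if that part is hidden, contains the sample.

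The likelihood ratio of one record under $Q_s$, relative to $Q_\circ$, is
$$\Lambda_s=1+\mathbf 1\{\text{hidden}\}\,\rho\,Y\phi(u)\chi_s(w).$$
Under $Q_\circ$, the product $\Lambda_s\Lambda_{s'}$ has mean $1$ if $s\ne s'$, and mean at most $1+\tau\rho^2$ if $s=s'$. Since $d\le2(k+1)$,
$$n\tau\rho^2=nr^{4-2\beta}/\kappa^2\le d/8\le(k+1)\ln2 .$$

Let $\mathbb P_\circ$ be the law of the records under $Q_\circ$. Let $\bar{\mathbb P}$ be their law under $Q_s$ with $s$ chosen uniformly. By Jensen's inequality,
$$e^{\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\circ)}\le\mathbb E_\circ\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_\circ}\Big)^2\le1+2^{-k}e^{n\tau\rho^2}\le3 .$$
Then (10) gives $\mathbb P_\circ(A)+\bar{\mathbb P}(A^c)\ge1/6$. Some instance therefore has expected excess risk at least $r/576$.

### C.3 The term depending on $m$

Choose $\eta=\frac1{16}\min\{1,\sqrt{m/n}\}$. The map $t(\cdot)$ is the same in $Q_\circ$ and in every $Q^j$. Let $A=\{t(\hat p)\ge\eta\}$.

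In $Q_\circ$, the excess risk on $A$ is at least $\eta/8$, by (9). In $Q^j$, the threshold $2\eta$ has worst-group risk $\ell_2(2\eta)+\eta$. So on $A^c$ the excess risk is at least
$$\ell_2(\eta)-\ell_2(2\eta)=\frac14\int_\eta^{2\eta}(1-q)\ge\frac\eta8 .$$

In $Q_\circ$, each label of the constant part has mass $\mu=(1/2-\tau)/2\ge1/8$. One sample from group $j$ therefore has divergence
$$-\mu\ln(1-\eta^2/\mu^2)\le2\eta^2/\mu\le16\eta^2$$
between $Q_\circ$ and $Q^j$. Samples from the other groups have divergence zero.

Choose $j\ge2$ whose expected number of queries under $Q_\circ$ is at most $n/(m-1)\le2n/m$. By the chain rule, the divergence between the two transcripts is at most $32n\eta^2/m\le1/8$. By (10), the two error probabilities sum to at least $1/3$. Some instance therefore has expected excess risk at least $\eta/48$.

Taking the larger of the bounds in C.2 and C.3 proves Theorem 2 with $c=1/2304$. ∎
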